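# Optimal Drift of Data-Dependent Error Bounds for Agents Fusing Linearized Distances with Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents deprived of GNSS measure their mutual distances to slow the growth of their position errors. When the correlations between agents are unknown, Split Covariance Intersection lets at most one agent of a pair benefit from a distance. In this paper, the error bound may depend on the measured values, and it must dominate the mean-squared error in expectation for every correlation. The distances are linearized along deterministic directions, and the dead-reckoning errors are independent and identically distributed over time. Under persistent excitation and a fourth-moment condition, the smallest growth rate of such a bound is determined for any number of agents and any correlation, among all linear or nonlinear filters. This is done for matrix bounds compared through a norm and for scalar bounds. The scalar optimum is reached with pairwise messages and $O(n^2)$ stored numbers per agent in dimension $n$. If the agents happen to be uncorrelated and declare their covariances exactly, the rate of the centralized Kalman filter is certified up to a sharp factor $n$, whatever the size of the network. If these covariances are also proportional, it is certified exactly.

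## 1 Introduction

Without GNSS, an agent relies on dead reckoning and the covariance of its error grows linearly with time. We call the growth rate the *drift*. A team of $N$ identical agents with independent sensors divides the drift by $N$ when it processes relative measurements in a centralized Kalman filter [1]. That filter and its decentralized implementations [2] maintain the cross-covariances between agents. They also need the correlations between the dead-reckoning errors, which a shared wind or current can create.

Covariance Intersection (CI) [3] and Split Covariance Intersection (SCI) [4] avoid both requirements by returning a bound valid for every correlation. They are optimal among conservative linear fusions of two estimators [5, 6, 7]. Cros, Amblard, Prieur and Da Rocha [8] analyzed SCI for one linearized distance. They proved that at most one of the two agents can benefit, and only if the other is more accurate along the line of sight. Dynamics and multiple helpers were left open. Their result raises a doubt about the purpose of cooperation: can equally equipped agents certify any reduction of their drift if their correlations are unknown?

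They cannot if the bound ignores the measured values, as the SCI bound does (Corollary 1). These values, however, carry information on the correlations. Two scalar errors $a$ and $b$ satisfy
$$\mathrm E\big[((1-\lambda)a+\lambda b)^2\big]=(1-\lambda)\mathrm E[a^2]+\lambda \mathrm E[b^2]-\lambda(1-\lambda)\mathrm E[(a-b)^2],$$
and $a-b$ is the noiseless innovation.

This identity is classical. It underlies the shrinking factor of Schweppe's set-membership filter [9]. Krogh and Vedelsby [10] used it to weight an ensemble of predictors, and the same quadratic program appears in the enclosure of an intersection of balls [11]. Identifying noise statistics from innovations is also classical [12], and clock metrology knows that differences do not determine a joint covariance [13]. Minimax fusion for the trace, with data-independent gains, is studied in [14]. To our knowledge, these works do not determine how small a valid bound can become in a network.

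We answer this question for linearized distances and dead-reckoning errors that are independent and identically distributed (i.i.d.) over time. Bounds are required to hold in expectation, at every time. There are three contributions.

1. We prove a lower bound on the drift reported by any consistent filter, even a centralized and nonlinear one. It holds for each admissible noise distribution (Theorem 1).
2. We reach this bound asymptotically without knowing the correlations, under persistent excitation and finite fourth moments. A centralized filter does so for matrix bounds compared through a norm (Theorem 2). A decentralized filter does so for scalar bounds, with $O(n^2)$ numbers per agent, given labels, a common clock and the value of $N$ (Theorem 3). Both remain consistent without excitation or fourth moments.
3. We give necessary and sufficient conditions for an agent to improve its scalar bound (Theorem 4) and, for nonsingular noise, for the Kalman drift to be certifiable (Theorem 5). For uncorrelated agents with exactly declared covariances, the loss is at most a factor $n$, which is sharp (Theorem 6).

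Section 2 states the problem and Section 3 proves the lower bound. Section 4 builds the filters and Section 5 studies their usefulness. Sections 6 and 7 discuss the results and their limits.

**Notation.** The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices or tuples of matrices, with inner product $\langle\cdot,\cdot\rangle$. The Loewner order is $\preceq$, and $[X]_+$ is the positive part of a number or of a symmetric matrix. A vector $a\in\mathbb R^{Nn}$ has blocks $a_i=E_ia\in\mathbb R^n$. We set $H=[I,\dots,I]^\top\in\mathbb R^{Nn\times n}$ and $\Pi=I-HH^\top/N$. The projector $\Pi$ removes the common translation.

## 2 Problem statement

Consider $N\ge2$ agents in $\mathbb R^n$ with known initial positions. Let $x_i(t)$ be the deviation of Agent $i$ from its dead-reckoned position:
$$x(t)=x(t-1)+w(t),\qquad x(0)=0. \tag{1}$$
At time $t$, at most one pair $(i,j)$ measures its distance and can exchange a message. As in [8], the measurement is linearized along a unit vector $u_t$:
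$$z(t)=u_t^\top\big(x_i(t)-x_j(t)\big)+\tilde z(t)=h_t^\top x(t)+\tilde z(t). \tag{2}$$
Thus $\Pi h_t=h_t$ and $\|h_t\|^2=2$. When no pair measures, we set $h_t=0$. The sequence $(h_t)$ is deterministic and is called the *schedule*.

Agent $j$ declares a bound $Q_j\succ0$ on the covariance of its own dead-reckoning error. The joint covariance $\tilde Q$ of $w(t)$ is only known to lie in the compact set
$$\mathcal Q=\{C\succeq0\mid C_{jj}\preceq Q_j\text{ for all }j\}.$$
A noise distribution is *admissible* if:

- the $w(t)$ are i.i.d. and centered, with covariance in $\mathcal Q$;
- the $\tilde z(t)$ are centered, have variance at most $\sigma_m^2$, and are independent of each other and of the $w(t)$.

A filter computes an estimate $\hat x_i(t)$ and a bound from $z(1),\dots,z(t)$. It may use the schedule, the $Q_j$, $\sigma_m$ and its own independent randomness. Its error is $\tilde x_i=x_i-\hat x_i$.

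**Definition 1.** A filter with an integrable matrix bound $P_i(t)$ is *consistent* if, for every admissible distribution and every $t$,
$$\mathrm E[\tilde x_i(t)\tilde x_i(t)^\top]\preceq \mathrm E[P_i(t)].$$
With an integrable scalar bound $p_i(t)$, the requirement is $\mathrm E\|\tilde x_i(t)\|^2\le \mathrm E[p_i(t)]$.

For a deterministic bound this is the usual covariance inequality. For a random bound it is the frequentist validity used in loss estimation [15]. Unbiasedness is not required, since any bias is counted in the mean-squared error (MSE).

**Definition 2.** The schedule is *exciting* if there are $\tau\in\mathbb N$ and $\alpha>0$ such that $\sum_{s=t+1}^{t+\tau}h_sh_s^\top\succeq\alpha\Pi$ for all $t\ge0$.

This holds, for instance, if in each window the pairs that measure along $n$ uniformly independent directions form a connected graph.

Matrix bounds are compared through a cost $J$ that is a norm on symmetric matrices. On positive semi-definite matrices, this covers the trace and the largest eigenvalue.

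**Problem 1.** Find consistent filters that minimize $\limsup_{t\to\infty} J(\mathrm E[P_i(t)]/t)$, or $\limsup_{t\to\infty}\mathrm E[p_i(t)]/t$, simultaneously for all values of $\tilde Q$.

## 3 Lower bound on the drift

The measurements depend on $w$ only through $\Pi w$, whose covariance is $D=\Pi\tilde Q\Pi$. Define
$$\mathcal F=\{C\in\mathcal Q\mid \Pi C\Pi=D\},$$
$$\mathcal R=\{R\mid \exists K:\ KH=I\text{ and }KCK^\top\preceq R\text{ for all }C\in\mathcal F\},\qquad J^*=\inf_{R\in\mathcal R}J(R).$$
For any fixed $i$, the gains with $KH=I$ are exactly the matrices $E_i-L\Pi$.

The scalar problem has a more explicit value. Give each agent a *mass* $M_j\succeq0$, with $S=\sum_jM_j\succ0$. For $a\in\mathbb R^{Nn}$, let
$$\bar a=S^{-1}\sum_jM_ja_j,\qquad V_M(a)=\min_{c\in\mathbb R^n}\sum_j(a_j-c)^\top M_j(a_j-c).$$
The minimum is reached at $c=\bar a$, and
$$\sum_ja_j^\top M_ja_j=\bar a^\top S\bar a+V_M(a). \tag{3}$$
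Since $V_M(a)=V_M(\Pi a)$, the mean of $V_M(w)$ depends only on $D$. Set
$$F(M)=\sum_j\operatorname{tr}(M_jQ_j)-\mathrm E[V_M(w)],\qquad \rho^*=\inf\Big\{F(M)\ \Big|\ M_j\succeq0,\ \sum_jM_j\succeq I\Big\}. \tag{4}$$

**Lemma 1.** $\displaystyle\rho^*=\inf_{KH=I}\ \max_{C\in\mathcal F}\operatorname{tr}(KCK^\top)$. In particular, $\rho^*\ge0$.

*Proof.* Let $M$ be feasible in (4) and let $Ka=\bar a$. Then $KH=I$, and (3) gives $\operatorname{tr}(KCK^\top)\le F(M)$ for all $C\in\mathcal F$.

Conversely, fix $K$ with $KH=I$ and a number $\rho>\max_{C\in\mathcal F}\operatorname{tr}(KCK^\top)$. Consider the convex cone of triples
$$\big(\Pi C\Pi,\ (C_{jj}+Z_j)_j,\ \operatorname{tr}(KCK^\top)-\zeta\big),\qquad C\succeq0,\ Z_j\succeq0,\ \zeta\ge0.$$
It is closed, because a bound on the triple bounds $C$, the $Z_j$ and $\zeta$. It does not contain $(D,(Q_j)_j,\rho)$. Hence some linear form
$$(X,(Y_j)_j,y)\mapsto\gamma y+\operatorname{tr}(\Lambda X)-\sum_j\operatorname{tr}(M_jY_j)$$
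is nonpositive on the cone and positive at that point.

Varying the $Z_j$ shows that $M_j\succeq0$. The cone contains $(D,(Q_j)_j,\operatorname{tr}(K\tilde QK^\top))$, so $\gamma>0$, and we normalize $\gamma=1$. Taking $C=aa^\top$ gives
$$\|Ka\|^2+a^\top\Pi\Lambda\Pi a\le\sum_ja_j^\top M_ja_j\quad\text{for all }a.$$
The choice $a=Hc$ yields $\sum_jM_j\succeq I$. Replacing $a$ by $a-H\bar a$ yields $a^\top\Pi\Lambda\Pi a\le V_M(a)$. Therefore $F(M)\le\sum_j\operatorname{tr}(M_jQ_j)-\operatorname{tr}(\Lambda D)<\rho$. ∎

**Theorem 1.** For every schedule, every admissible distribution and every $t\ge1$, a consistent filter satisfies $\mathrm E[P_i(t)]/t\in\mathcal R$ in the matrix case, and $\mathrm E[p_i(t)]\ge\rho^*t$ in the scalar case.

*Proof.* By consistency, $\hat x_i(t)$ is square integrable. Project it on the span of the components of $\Pi x(t)$:
$$\hat x_i(t)=L\Pi x(t)+f,\qquad \mathrm E[f\,(\Pi x(t))^\top]=0.$$
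Let $K=E_i-L\Pi$ and take any $C\in\mathcal F$. With $D^+$ the pseudo-inverse of $D$, define
$$w'(s)=C\Pi D^+\Pi w(s)+\zeta(s).$$
Here the $\zeta(s)$ are i.i.d. centered Gaussian vectors, independent of everything else, with covariance $C-C\Pi D^+\Pi C$. This matrix is a Schur complement, hence positive semi-definite.

The noise $w'$ has covariance $C$, so it is admissible. Moreover, $\Pi\zeta(s)=0$ and $\Pi w'(s)=\Pi w(s)$ almost surely. Replacing $w$ by $w'$ thus changes neither the measurements, nor the estimate, nor the bound.

The new state $x'(t)$ is a linear function of $\Pi x(t)$ and $\sum_{s\le t}\zeta(s)$, so it is orthogonal to $f$. The new error is $Kx'(t)-f$, whose MSE matrix dominates $tKCK^\top$. Consistency gives $tKCK^\top\preceq \mathrm E[P_i(t)]$, or $t\operatorname{tr}(KCK^\top)\le \mathrm E[p_i(t)]$. As $K$ does not depend on $C$, the definition of $\mathcal R$ and Lemma 1 conclude. ∎

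**Corollary 1.** If $Q_j=Q$ for all $j$, every consistent filter with a deterministic matrix bound has $P_i(t)\succeq tQ$.

*Proof.* Apply Theorem 1 with $\tilde Q=HQH^\top$, for which $K\tilde QK^\top=Q$ whenever $KH=I$. ∎

Corollary 1 covers the SCI filter of [8], with the prediction $P_i\leftarrow P_i+Q_i$ and weights chosen from the bounds and the geometry. For identical agents, it never certifies more than dead reckoning does.

## 4 Filters reaching the lower bound

### 4.1 Tracking the relative positions

Both filters start from the Kaczmarz iteration [16]
$$r(t)=r(t-1)+\tfrac12h_t\big(z(t)-h_t^\top r(t-1)\big),\qquad r(0)=0.$$
Agent $i$ stores $r_i$, and the two measuring agents each absorb half of the innovation. We have $\Pi r=r$, and $e=x-r$ satisfies
$$e(t)=\big(I-\tfrac12h_th_t^\top\big)\big(e(t-1)+w(t)\big)-\tfrac12h_t\tilde z(t). \tag{5}$$

To control $e$ without knowing the schedule, the agents simulate one copy of it, in the manner of an ensemble filter [17]. Let $s(t)$ follow (5) from $s(0)=0$, driven by independent artificial centered Gaussian noises. Their covariances are $NQ_j$ in place of $w_j(t)$ and $\sigma_m^2$ in place of $\tilde z(t)$. Agent $i$ stores $s_i$, and only the measuring pair needs to communicate.

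**Lemma 2.** The second moment of any deterministic linear function of $(e(1),\dots,e(t))$ is at most that of the same function of $(s(1),\dots,s(t))$. If the schedule is exciting, then $\sup_t\mathrm E\|\Pi s(t)\|^2<\infty$.

*Proof.* The two processes are the same linear function of their inputs, which are uncorrelated over time. The Cauchy–Schwarz inequality gives $\tilde Q\preceq N\operatorname{diag}(Q_1,\dots,Q_N)$, and the first claim follows.

For the second claim, number the steps of a window $1,\dots,\tau$. Take a unit vector $v_0=\Pi v_0$ and let $v_l=(I-\frac12h_lh_l^\top)v_{l-1}$. These maps are orthogonal projections, so
$$\delta:=1-\|v_\tau\|^2=\sum_l\|v_l-v_{l-1}\|^2=\tfrac12\sum_l(h_l^\top v_{l-1})^2.$$
Thus $\|v_{l-1}-v_0\|^2\le\tau\delta$, and $\alpha\le\sum_l(h_l^\top v_0)^2\le4\delta+4\tau^2\delta$. Every window therefore contracts the range of $\Pi$ by a fixed factor smaller than one. The projections commute with $\Pi$, and each window adds an input of bounded second moment. ∎

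### 4.2 General cost function

The filter of this paragraph has access to all the measurements. It chooses a gain on a first batch of data, and uses a second batch to bound the error made in that choice.

For $t<4$, it returns $\hat x_i=0$ and $P_i=tQ_i$. For $t\ge4$, set
$$m=\lfloor t^{1/4}\rfloor,\qquad \Lambda=m^{1/4},\qquad \eta^2=\max_{t'\le t}\mathrm E\|\Pi s(t')\|^2,\qquad \gamma=4\eta\sqrt{q/m}+4\eta^2/m,$$
where $q=\sum_j\operatorname{tr}Q_j$. These numbers are deterministic and computable from (5). With $y^k=r(km)-r((k-1)m)$, let
$$\hat D=\frac1{m^2}\sum_{k=1}^my^k(y^k)^\top,\qquad \hat D'=\frac1{m^2}\sum_{k=m+1}^{2m}y^k(y^k)^\top.$$
Let $(\hat L,\hat R)$ minimize $J(R)$ over $\|L\|\le\Lambda$ and $R\succeq0$, subject to
$$(E_i-L\Pi)C(E_i-L\Pi)^\top\preceq R+\Lambda\|\Pi C\Pi-\hat D\|\,I\qquad\text{for all }C\in\mathcal Q. \tag{6}$$
The pair $(0,Q_i)$ is feasible, so $J(\hat R)\le J(Q_i)$. The search is thus over a fixed compact set with closed constraints, and a minimizer can be chosen measurably in $\hat D$. The filter returns
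$$\hat x_i(t)=\hat L\big(r(t)-r(m^2)\big),$$
$$P_i(t)=\Big(1+\frac1m\Big)\Big[m^2Q_i+t\hat R+t\Lambda\big(\|\hat D'-\hat D\|+\gamma\big)I\Big]+4(1+m)\Lambda^2\eta^2I.$$

**Theorem 2.** This filter is consistent for every schedule. If the schedule is exciting and $\mathrm E\|w\|^4<\infty$, then $J(P_i(t)/t)\to J^*$ in $L^1$ and $J(\mathrm E[P_i(t)]/t)\to J^*$.

*Proof.* Let $\bar D$ and $\bar D'$ be defined as $\hat D$ and $\hat D'$, with $\Pi x$ in place of $r=\Pi x-\Pi e$. Over $m$ steps, the increment of $\Pi x$ has $L^2$ norm at most $\sqrt{mq}$. That of $\Pi e$ has $L^2$ norm at most $2\eta$ by Lemma 2. Hence
$$\mathrm E\|\hat D-\bar D\|\le\gamma,\qquad \mathrm E\|\hat D'-\bar D'\|\le\gamma.$$
The matrix $\bar D'$ has mean $D$ and is independent of $\hat D$. Jensen's inequality then gives
$$\mathrm E\|D-\hat D\|\le \mathrm E\|\bar D'-\hat D\|\le \mathrm E\|\hat D'-\hat D\|+\gamma. \tag{7}$$

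The error is $X+Y$, where
$$X=x_i(m^2)+(E_i-\hat L\Pi)\big(x(t)-x(m^2)\big),\qquad Y=\hat L\Pi\big(e(t)-e(m^2)\big).$$
Conditioning on the noises up to time $m^2$ and using (6) with $C=\tilde Q$,
$$\mathrm E[XX^\top]\preceq m^2Q_i+t\,\mathrm E\big[\hat R+\Lambda\|D-\hat D\|I\big].$$
Also, $\mathrm E\|Y\|^2\le4\Lambda^2\eta^2$. Consistency follows from (7) and from $(X+Y)(X+Y)^\top\preceq(1+\frac1m)XX^\top+(1+m)YY^\top$.

Now assume excitation and a finite fourth moment. Then $\eta$ is bounded, and $\bar D$ and $\bar D'$ are averages of $m$ independent matrices of mean $D$ and bounded variance. So $\mathrm E\|\hat D-D\|$ and $\mathrm E\|\hat D'-D\|$ are $O(m^{-1/2})$, and $P_i(t)/t-\hat R\to0$ in $L^1$.

Fix $R\in\mathcal R$ with gain $K=E_i-L\Pi$, and fix $\delta>0$. By compactness of $\mathcal Q$, there is $\delta'>0$ such that $KCK^\top\preceq R+\delta I$ whenever $C\in\mathcal Q$ and $\|\Pi C\Pi-D\|\le2\delta'$. If $\|\hat D-D\|\le\delta'$, the penalty in (6) exceeds $\Lambda\delta'$ for every other $C$. The pair $(L,R+\delta I)$ is therefore feasible with probability tending to one.

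As $R$ and $\delta$ are arbitrary and $J(\hat R)$ is bounded, $[J(P_i(t)/t)-J^*]_+\to0$ in $L^1$. Finally, $\mathrm E[J(P_i(t)/t)]\ge J(\mathrm E[P_i(t)]/t)\ge J^*$ by Theorem 1. Both limits follow. ∎

### 4.3 Particular case of a scalar bound

The previous filter handles matrices of size $Nn$. Formula (4) shows how to avoid them: it involves one $n\times n$ mass per agent and only sums over the network. In the next filter each agent learns its own mass, and no cross-covariance is estimated. Agent $i$ knows its label, $N$, $Q_i$, $\sigma_m$ and the time.

Time is divided into epochs $k=1,2,\dots$ of length $\ell_k=Nk^2$, ending at $T_k=\ell_1+\dots+\ell_k$. Let $\Delta^k$, $y^k$, $e^k$ and $s^k$ be the increments of $x$, $r$, $e$ and $s$ over epoch $k$, so that
$$y^k=\Delta^k-e^k=\Pi\Delta^k-\Pi e^k.$$
Set $\varepsilon_k=k^{-1/4}$. Agent $j$ keeps a matrix $A_j^k\succeq0$, with $A_j^1=0$, and its mass is
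$$M_j^k=A_j^k+(1+\varepsilon_k\operatorname{tr}A_j^k)I.$$
The data of epoch $k$ are processed during epoch $k+1$ in three steps. The index $k$ is omitted when it is clear.

1. **Relay.** Epoch $k+1$ is divided into $N$ equal slots. During slot $j$, the message $(M_j,Q_j,y_j,s_j)$ is passed on at each contact. Let $\mathcal I\ni i$ be the set of agents whose message reaches Agent $i$. This set depends only on the schedule.

2. **Fusion.** From running sums over $\mathcal I$, Agent $i$ obtains $S$, $\bar y$ and $V_M(y)$ as in (3), and $b_k=\sum_{j\in\mathcal I}\|s_j-s_i\|^2$. Let $\mu$ be the smallest eigenvalue of $S$, and $v$ an associated unit eigenvector chosen by a common measurable rule. The agent computes
$$\rho_k=\frac1\mu\Big[\ell_k\sum_{j\in\mathcal I}\operatorname{tr}(M_jQ_j)-(1-\varepsilon_k)V_M(y)\Big]. \tag{8}$$

3. **Adaptation.** The agent sets
$$G_i=\ell_kQ_i-(1-\varepsilon_k)(y_i-\bar y)(y_i-\bar y)^\top-\rho_kvv^\top,$$
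$$\Gamma_i=G_i+\varepsilon_k\operatorname{tr}(G_i)I,\qquad A_i^{k+1}=[A_i^k-\Gamma_i]_+.$$

The third step is a matrix version of regret matching with positive parts [18, 19].

For $t<T_2$, the filter returns $\hat x_i=0$ and $p_i=t\operatorname{tr}Q_i$. For $T_{m+1}\le t<T_{m+2}$ with $m\ge1$, it returns
$$\hat x_i(t)=\sum_{k\le m}(y_i^k-\bar y^k),$$
$$p_i(t)=\Big[(1+\varepsilon_m)\Big(\sum_{k\le m}\rho_k+(t-T_m)\operatorname{tr}Q_i\Big)+8m^{3/2}\sum_{k\le m}b_k\Big]_+. \tag{9}$$
An agent holds one relayed message at a time, so its memory and its messages consist of $O(n^2)$ numbers.

**Lemma 3.** This filter is consistent for every schedule.

*Proof.* Let $\mathcal G_k$ be the $\sigma$-field of the noises up to time $T_k$. The masses $M^k$ depend only on $y^1,\dots,y^{k-1}$, so they are $\mathcal G_{k-1}$-measurable. The increment $\Delta^k$ is independent of $\mathcal G_{k-1}$.

For $j\in\mathcal I$ we have $\mu\ge1+\varepsilon\operatorname{tr}A_j$, hence $M_j\preceq(2\mu/\varepsilon)I$. This ensures that the terms below are integrable. With (3), it gives for every $a$
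$$\|\bar a\|^2+\frac{V_M(a)}\mu\le\frac1\mu\sum_{j\in\mathcal I}a_j^\top M_ja_j\le\frac2\varepsilon\sum_{j\in\mathcal I}\|a_j\|^2. \tag{10}$$

Let $\beta_k=\sum_{j\in\mathcal I}\|e_j^k-e_i^k\|^2$. Lemma 2 gives $\mathrm E[\beta_k]\le \mathrm E[b_k]$. Applying (10) to $a_j=e_j-e_i$,
$$\|\bar e-e_i\|^2+V_M(e)/\mu\le2\beta_k/\varepsilon.$$
Since $V_M$ is a nonnegative quadratic form, $(1-\varepsilon)V_M(y)\le V_M(\Delta)+V_M(e)/\varepsilon$. Applying the first inequality of (10) to $\Delta$ and conditioning on $\mathcal G_{k-1}$, we obtain
$$\mathrm E\|\bar\Delta^k\|^2\le \mathrm E[\rho_k]+2\mathrm E[\beta_k]/\varepsilon_k^2.$$

The error is $X+Y$, where
$$X=\sum_{k\le m}\bar\Delta^k+\big(x_i(t)-x_i(T_m)\big),\qquad Y=\sum_{k\le m}(e_i^k-\bar e^k).$$
The terms of $X$ are martingale differences. Hence
$$\mathrm E\|X\|^2\le\sum_{k\le m}\mathrm E[\rho_k]+(t-T_m)\operatorname{tr}Q_i+\frac2{\varepsilon_m^2}\sum_{k\le m}\mathrm E[b_k].$$
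By Cauchy–Schwarz, $\mathrm E\|Y\|^2\le(2m/\varepsilon_m)\sum_{k\le m}\mathrm E[b_k]$. Now use $\|X+Y\|^2\le(1+\varepsilon_m)\|X\|^2+(2/\varepsilon_m)\|Y\|^2$. The total coefficient of $\sum_k\mathrm E[b_k]$ is at most $(4+4m)/\varepsilon_m^2\le8m^{3/2}$, as in (9). ∎

**Theorem 3.** If the schedule is exciting and $\mathrm E\|w\|^4<\infty$, then $p_i(t)/t\to\rho^*$ in $L^1$ for every agent. If moreover $\tilde Q\succ0$, then $\mathrm E|p_i(t)/t-\rho^*|=O(t^{-1/12})$.

*Proof.* Fix $M^*$ feasible in (4). The implied constants may depend on the problem and on $M^*$, but not on $k$, $m$ or $t$.

In each window of $\tau$ steps the contacts form a connected graph. Otherwise, a vector that is constant on each component would contradict Definition 2. A message thus reaches everyone within $(N-1)\tau$ steps. From some epoch $k_0$ on, all the agents therefore share the same $S$, $\mu$, $v$, $\bar y$ and $\rho_k$. The earlier epochs contribute $O(1)$ in $L^1$, and the sums below run over $k_0\le k\le m$. The moment assumption and Lemma 2 give
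$$\mathrm E\|\Delta^k\|^4=O(k^4),\qquad \mathrm E\|\Pi e^k\|^2=O(1),\qquad \mathrm E[b_k]=O(1).$$

*Step 1: lower deviations.* Let $\rho_k^\circ$ be (8) with $\Delta$ in place of $y$. By (10), the form $V_M/\mu$ has operator norm at most $2k^{1/4}$. Hence
$$\mathrm E|\rho_k-\rho_k^\circ|=O(k^{5/4}),\qquad \mathrm E[(\rho_k^\circ)^2]=O(k^{9/2}). \tag{11}$$
The masses $M/\mu$ are feasible in (4), so
$$\mathrm E[\rho_k^\circ\mid\mathcal G_{k-1}]\ge\ell_kF(M/\mu)\ge\ell_k\rho^*\ge0. \tag{12}$$
By (11), the martingale $\sum_k(\rho_k^\circ-\mathrm E[\rho_k^\circ\mid\mathcal G_{k-1}])$ has $L^2$ norm $O(m^{11/4})$. Thus
$$\mathrm E\Big[\rho^*T_m-\sum_k\rho_k\Big]_+=O(m^{11/4}). \tag{13}$$

*Step 2: growth of the masses.* Equation (8) and $v^\top Sv=\mu$ give $\langle M,G\rangle=0$. Consequently,
$$\langle A,\Gamma\rangle=\langle M,G\rangle-\sum_j\operatorname{tr}G_j=-\sum_j\operatorname{tr}G_j.$$
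Taking a positive part does not increase the norm, so
$$\|A^{k+1}\|^2\le\|A^k-\Gamma^k\|^2\le\|A^k\|^2+O(1+\|G^k\|^2).$$
By (10), $\|G^k\|=O\big(k^{1/4}(k^2+\|\Delta^k\|^2+\|\Pi e^k\|^2)\big)$. This also holds for $k<k_0$, so $A^{k_0}$ is integrable. It follows that
$$\|A^{m+1}\|\le\|A^{k_0}\|+O(m^{1/4})\Big[\Big(\sum_k(k^4+\|\Delta^k\|^4)\Big)^{1/2}+\sum_k\|\Pi e^k\|^2\Big],$$
and $\mathrm E\|A^{m+1}\|=O(m^{11/4})$.

*Step 3: comparison with $M^*$.* Since $A_j^{k+1}\succeq A_j^k-\Gamma_j^k$ and $M_j^*\succeq0$,
$$-\sum_k\langle M^*,\Gamma^k\rangle\le\langle M^*,A^{m+1}\rangle. \tag{14}$$
Let $M_j'=M_j^*+\varepsilon_k\operatorname{tr}(M_j^*)I$ and $\theta_k=v^\top(\sum_jM_j')v$. The number $\theta_k$ is $\mathcal G_{k-1}$-measurable, uniformly bounded, and at least $1$. Using $M_j'\succeq M_j^*$ and the definition of $V_{M^*}$ as a minimum,
$$-\langle M^*,\Gamma^k\rangle=-\langle M',G^k\rangle\ge\theta_k\rho_k-\ell_k\sum_j\operatorname{tr}(M_j'Q_j)+(1-\varepsilon_k)V_{M^*}(y^k).$$
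By (11) and (12), $\mathrm E[\theta_k\rho_k]\ge \mathrm E[\rho_k]-O(k^{5/4})$. Also, $\mathrm E[V_{M^*}(y^k)]=\ell_k\mathrm E[V_{M^*}(w)]+O(k)$ and $\varepsilon_k\ell_k=O(k^{7/4})$. Hence
$$-\mathrm E\langle M^*,\Gamma^k\rangle\ge \mathrm E[\rho_k]-\ell_kF(M^*)-O(k^{7/4}).$$
Summing over $k$ and using (14) and Step 2,
$$\sum_k\mathrm E[\rho_k]\le F(M^*)T_m+O(m^{11/4}). \tag{15}$$

*Step 4: conclusion.* Equations (13) and (15) give
$$\mathrm E\Big|\sum_k\rho_k-\rho^*T_m\Big|\le(F(M^*)-\rho^*)T_m+O(m^{11/4}).$$
We have $t-T_m=O(m^2)$, and the other terms of (9) are $O(m^{11/4})$ in $L^1$. The positive part can only bring the bound closer to $\rho^*t\ge0$. Since $t$ is of order $m^3$,
$$\mathrm E|p_i(t)/t-\rho^*|\le F(M^*)-\rho^*+O(t^{-1/12}).$$
As $M^*$ is arbitrary, the convergence follows.

If $\tilde Q\succeq cI$ with $c>0$, every $K$ with $KH=I$ has $K\tilde QK^\top\succeq(c/N)I$. Then (3) gives $F(M)\ge \mathrm E[\bar w^\top S\bar w]\ge(c/N)\operatorname{tr}S$. So $F$ is continuous and coercive on the closed feasible set, and $M^*$ can be taken optimal. ∎

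With fixed scalar masses, the same procedure returns a matrix bound. Let $D_{jl}$ be the covariance of $w_j-w_l$, which is determined by $D$. For $\lambda$ in the unit simplex and $K=[\lambda_1I,\dots,\lambda_NI]$, every $C\in\mathcal F$ satisfies
$$KCK^\top=\sum_j\lambda_jC_{jj}-\tfrac12\sum_{j,l}\lambda_j\lambda_lD_{jl}\ \preceq\ R_\lambda:=\sum_j\lambda_jQ_j-\tfrac12\sum_{j,l}\lambda_j\lambda_lD_{jl}. \tag{16}$$

**Corollary 2.** Let each agent fix $\omega_j>0$, and let $\lambda_j=\omega_j/\sum_l\omega_l$. There is a decentralized filter with a matrix bound, storing $O(n^2)$ numbers per agent, that is consistent for every schedule. If the schedule is exciting and $\mathrm E\|w\|^4<\infty$, it satisfies $P_i(t)/t\to R_\lambda$ in $L^1$.

*Proof.* Use $M_j=\omega_jI$ and skip the adaptation. In (9), replace $\operatorname{tr}Q_i$ by $Q_i$, $b_k$ by $b_kI$, and $\rho_k$ by
$$R_k=\Big(\sum_{j\in\mathcal I}\omega_j\Big)^{-1}\sum_{j\in\mathcal I}\omega_j\big[\ell_kQ_j-(1-\varepsilon_k)(y_j-\bar y)(y_j-\bar y)^\top\big].$$
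For a unit vector $u$, the number $u^\top R_ku$ is (8) for the scalars $u^\top y_j$ and $u^\top Q_ju$. Inequality (10) holds for these scalars. The proof of Lemma 3 thus gives $\mathrm E[(u^\top\tilde x_i)^2]\le \mathrm E[u^\top P_iu]$ for every $u$.

The estimates (11) also hold. For $k\ge k_0$, the conditional mean in (12) now equals $\ell_k(u^\top R_\lambda u+O(\varepsilon_k))$. The martingale bound of Step 1 gives the convergence before taking the positive part. That operation is Lipschitz and fixes $R_\lambda\succeq0$. ∎

## 5 Usefulness of the cooperation

Throughout this section, the schedule is exciting and $\mathrm E\|w\|^4<\infty$. The optimal drifts are then $J^*$ and $\rho^*$.

### 5.1 Comparison with dead reckoning

Borrowing the term of [8], we call the cooperation *pertinent* for Agent $i$ if $\rho^*<\operatorname{tr}Q_i$.

**Theorem 4.** The cooperation fails to be pertinent for Agent $i$ if and only if
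$$Q_j\succeq Q_i+D_{ij}\quad\text{for all }j. \tag{17}$$
If $D_{ij}\ne0$ for all $i\ne j$, it is pertinent for all the agents except at most one.

*Proof.* Assume (17). Let $\zeta$ be independent of $w$, centered, with covariance $Q_i$. The joint covariance $C$ of the vectors $w_j-w_i+\zeta$ belongs to $\mathcal F$, and $KCK^\top\succeq Q_i$ whenever $KH=I$. Lemma 1 gives $\rho^*\ge\operatorname{tr}Q_i$.

Conversely, suppose that $u^\top(Q_j-Q_i-D_{ij})u<0$ for some $j$ and some unit vector $u$. Take $M_j=\lambda uu^\top$, $M_i=I-\lambda uu^\top$ and the other masses zero. Then
$$F(M)=\operatorname{tr}Q_i+\lambda u^\top(Q_j-Q_i)u-\lambda(1-\lambda)u^\top D_{ij}u,$$
which is smaller than $\operatorname{tr}Q_i$ for small $\lambda>0$.

Finally, if two agents $i\ne j$ both satisfy (17), adding their inequalities gives $D_{ij}=0$. ∎

### 5.2 Comparison with the Kalman filter

Assume $\tilde Q\succ0$, and let
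$$R_{\rm KF}=(H^\top\tilde Q^{-1}H)^{-1},\qquad K^*=R_{\rm KF}H^\top\tilde Q^{-1}=[K_1^*,\dots,K_N^*].$$
The matrix $R_{\rm KF}$ is the drift of the centralized Kalman filter that knows $\tilde Q$. Indeed, $K^*w$ is uncorrelated with $\Pi w$, so every linear estimator has MSE at least $tR_{\rm KF}$. By Lemma 2, the estimator $(E_i-K^*)r(t)$ has MSE $tR_{\rm KF}+O(\sqrt t)$.

Every $K$ with $KH=I$ satisfies
$$K\tilde QK^\top=R_{\rm KF}+(K-K^*)\tilde Q(K-K^*)^\top, \tag{18}$$
so all the elements of $\mathcal R$ dominate $R_{\rm KF}$. Identity (18) also bounds $K$ in terms of $R$, so $\mathcal R$ is closed. By Theorem 1, and Theorem 2 with the trace, some consistent filter has $\mathrm E[P_i(t)]/t\to R_{\rm KF}$ exactly when $R_{\rm KF}\in\mathcal R$.

**Theorem 5.** Let $\tilde Q\succ0$. Then $R_{\rm KF}\in\mathcal R$ if and only if, for every $j$, $K_j^*=\lambda_jI$ with $\lambda_j\ge0$ and $\lambda_j(Q_j-\tilde Q_{jj})=0$.

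*Proof.* Under these conditions $R_\lambda=K^*\tilde QK^{*\top}=R_{\rm KF}$, and (16) proves sufficiency.

Conversely, if $R_{\rm KF}\in\mathcal R$, the associated gain is $K^*$ by (18). Fix $j$ and $B\in\mathbb R^{n\times n}$, and let
$$C=\tilde Q+\delta\big(E_j^\top BH^\top+HB^\top E_j\big).$$
For small $\delta>0$, we have $C\succ0$ and $\Pi C\Pi=D$. The only diagonal block that changes is $C_{jj}=\tilde Q_{jj}+\delta(B+B^\top)$. Moreover,
$$K^*CK^{*\top}=R_{\rm KF}+\delta\big(K_j^*B+B^\top K_j^{*\top}\big).$$
Whenever $C_{jj}\preceq Q_j$, we must therefore have $u^\top K_j^*Bu\le0$ for all $u$.

This applies to all skew-symmetric $B$, and the vectors $Bu$ then fill $u^\perp$. So every $u\ne0$ is an eigenvector of $K_j^{*\top}$, which means that $K_j^*=\lambda_jI$. The choice $B=-I$ gives $\lambda_j\ge0$. The choice $B=Q_j-\tilde Q_{jj}$, with $\delta\le1/2$, gives $\lambda_j(Q_j-\tilde Q_{jj})=0$. ∎

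In the last result, the agents are uncorrelated but the filter is not told so.

**Theorem 6.** Let $\tilde Q=\operatorname{diag}(Q_1,\dots,Q_N)$. Then $nR_{\rm KF}\in\mathcal R$, and no factor smaller than $n$ is valid for all such networks in dimension $n$. Furthermore, $R_{\rm KF}\in\mathcal R$ if and only if the $Q_j$ are proportional.

*Proof.* Here $K_j^*=R_{\rm KF}Q_j^{-1}$, so the last claim follows from Theorem 5.

Take $M_j=Q_j^{-1}$, so that $S=R_{\rm KF}^{-1}$ and $\bar a=K^*a$. For $C\in\mathcal F$, identity (3) gives
$$\operatorname{tr}\big(SK^*CK^{*\top}\big)=\sum_j\operatorname{tr}(Q_j^{-1}C_{jj})-\mathrm E[V_M(w)].$$
The right-hand side is largest at $C=\tilde Q$, where the left-hand side equals $n$. Hence $K^*CK^{*\top}\preceq nS^{-1}=nR_{\rm KF}$.

For $n=1$, sharpness follows from (18). For $n\ge2$, take $N=n$, let $(f_j)$ be the canonical basis of $\mathbb R^n$ and let $\mathbf 1=\sum_jf_j$. For small $\delta>0$, set
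$$Q_j^{-1}=f_jf_j^\top+\delta(I-f_jf_j^\top),$$
so that $R_{\rm KF}=\kappa I$ with $\kappa=1/(1+(n-1)\delta)$.

Fix $\theta\in(0,1)$. As $I-\mathbf 1\mathbf 1^\top$ has a zero diagonal, there is a matrix $B_j^0$ with zero $j$th column such that $B_j^0+B_j^{0\top}=\theta(I-\mathbf 1\mathbf 1^\top)$. Let $B_j$ be $B_j^0$ with that column replaced by $-\delta\sum_{l\ne j}B_l^0f_j$. Then $\sum_jB_jQ_j^{-1}=0$.

The vector $g=\sum_jB_jQ_j^{-1}w_j$ is therefore uncorrelated with $K^*w$. It has covariance $O(\delta)$, and $\mathrm E[gw_j^\top]=B_j$. With $\xi$ an independent standard Gaussian variable, let
$$w_j'=w_j-K^*w+g+\sqrt\theta\,\xi\mathbf 1.$$
Then $\Pi w'=\Pi w$, and $w_j'$ has covariance $Q_j-(\kappa-\theta)I+O(\delta)$. For small $\delta$, the covariance of $w'$ thus lies in $\mathcal F$.

Every gain with $KH=I$ preserves the independent term $\sqrt\theta\,\xi\mathbf 1$. So every $R\in\mathcal R$ dominates $\theta\mathbf 1\mathbf 1^\top$ and has an eigenvalue at least $\theta n$. Since $\kappa\le1$ and $\theta$ is arbitrary, the factor $n$ is sharp. ∎

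## 6 Discussion

Consider identical agents with $Q_j=\tilde Q_{jj}=Q$ and $\tilde Q_{jl}=\varphi Q$ for $j\ne l$, where $\varphi\in[0,1)$ is unknown. By Corollary 1, a deterministic bound grows at rate at least $Q$. The filter of Corollary 2 with equal weights reports the drift
$$\Big(\varphi+\frac{1-\varphi}N\Big)Q,$$
which is that of the Kalman filter knowing $\varphi$. For $\varphi=0$, every agent certifies the full factor $N$ without assuming independence. This does not contradict [8], which concerns a single measurement and a deterministic bound.

The gain depends on calibration. Independent agents with true covariance $(1-\varphi)Q$ that declare $Q$ produce the same set $\mathcal F$ as above. The unused margin could hide a common error, and no consistent filter can certify a gain larger than $1/\varphi$.

An inequality in expectation could be met by a bound that is usually too small and occasionally huge. The $L^1$ limits exclude this asymptotically. In Theorem 3, for any $\delta>0$, the probability that $p_i(t)<\mathrm E\|\tilde x_i(t)\|^2-\delta t$ tends to zero. At a finite time, however, a realized bound may be smaller than the MSE.

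Definition 2 excludes a formation of fixed shape and orientation in dimension $n\ge2$, whose rotation is unobserved. The matrix part of Theorem 1 and Theorem 2 extend to that case. Their proofs hold for any known orthogonal projector $\Pi$ with $\Pi h_t=h_t$, provided Definition 2 and $\mathcal F$ use that projector and $\mathcal R$ uses the gains $E_i-L\Pi$.

## 7 Concluding remarks

In the model (1)–(2), an asymptotically optimal consistent filter only pays for the covariances in $\mathcal F$, which the measurements cannot distinguish from the true one. For scalar bounds, this optimum requires neither a fusion center nor any stored cross-covariance.

The optimality results are asymptotic. The rate $t^{-1/12}$ is slow, its constant depends on the network, and no claim is made about short missions. The determinant is not a norm, so Theorem 2 does not cover it. It remains open whether $J^*$ can be reached efficiently with a memory independent of $N$. Time-correlated dead-reckoning errors, and linearization directions that depend on the estimates, are also outside the present analysis.
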